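# ON THE LIMITS OF REDUCING MULTICOMMODITY FLOW PROBLEMS TO ONE MINIMAL CUT

Claude

*Autonomous unpublished manuscript*

Karzanov showed that, when the anticliques of a flow scheme form a bipartite family, the value of a maximal undirected multicommodity flow is given by one minimal cut in a small auxiliary network. We determine how far such a reduction can be extended, allowing any directed network whose capacities are linear in the original ones. For every fixed scheme, a linear number of nodes attains the worst-case accuracy of the classical cut bound, while any better constant accuracy requires $2^{\Omega(n^{1/4})}$ nodes. In particular, exact reductions of this kind of polynomial size exist if and only if no terminal lies in three anticliques.

**1.** A *flow scheme* is a graph $H=(T,U)$ with $U\ne\emptyset$ and no isolated vertices. Its *anticliques* are its inclusion-maximal independent sets. For an undirected graph $G=(V,E)$ with $T\subseteq V$, let $\mathcal L(G,H)$ consist of the chains joining the ends of an edge of $H$. Given capacities $c\colon E\to\mathbf R_+$, a *multiflow* is a fractional packing of these chains, and $v(c)=v(G,c,H)$ is the greatest total value of a multiflow. We write $\partial X$ for the set of edges between $X$ and $V-X$.

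Let $G_n$ be the complete graph on $T\cup W$, where $W$ consists of $n\ge1$ further vertices. An *$n$-model* for $H$ is a directed network $\Gamma$ with two distinguished nodes, the *poles* $s^0,t^0$. The capacity of each arc is either infinite or a linear form, with nonnegative real coefficients, in the capacities $c$ of $G_n$. The network and the coefficients depend only on $H$ and $n$. Let $\kappa(c)$ be the least capacity of a cut from $s^0$ to $t^0$. The model has *accuracy* $K$ if
$$v(c)\le\kappa(c)\le Kv(c)\qquad\text{for all }c\ge0,$$
and it is *exact* if $K=1$. By homogeneity and continuity, it makes no difference if these inequalities are required only for even integer capacities.

Karzanov [1] considered schemes whose anticliques split into two families of pairwise disjoint sets. His algorithm for integer multiflows rests on an exact model with at most $|V||T|+2$ nodes, glued from copies of $G$ [1, §4]. We ask whether a more elaborate network could serve other schemes, at least approximately.

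The answer involves the *cut bound*
$$\bar v(c)=\min\Big\{\sum_{X\subseteq V}\lambda_Xc(\partial X):\ \lambda\ge0,\ \sum_{X:\,|X\cap\{s,t\}|=1}\lambda_X\ge1\ \ \forall st\in U\Big\}.$$
Clearly $v\le\bar v$, and taking a minimal cut for each pair gives $\bar v\le|U|v$. Let $\gamma(H)$ be the supremum of $\bar v/v$ over all $G$ and $c$ with $v>0$.

**THEOREM 1.** *Fix a flow scheme $H$.*

(i) *There are $n$-models of accuracy $\gamma(H)$ with $O(n)$ nodes.*

(ii) *For every $K<\gamma(H)$ there is an $\alpha>0$ such that each $n$-model of accuracy $K$ has at least $2^{\alpha n^{1/4}}$ nodes.*

**THEOREM 2.** *Fix $H$. If no vertex of $H$ lies in three anticliques, then there are exact $n$-models with $O(n)$ nodes. Otherwise, for every fixed $K<8/7$, the $n$-models of accuracy $K$ have $2^{\Omega(n^{1/4})}$ nodes.*

Thus the schemes with small exact models are precisely those of Theorem 2 in [1]. Moreover, no constant accuracy can be achieved by small models for all schemes.

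**COROLLARY.** *For every $K\ge1$ there is a scheme with $2^{O(K)}$ terminals whose $n$-models of accuracy $K$ have $2^{\Omega(n^{1/4})}$ nodes.*

The main new assertion is Theorem 1(ii). The description of the schemes with $\gamma(H)=1$ goes back to Karzanov, Lomonosov and Pevzner [2], [3] (see [4, Ch. 73]). It concerns cuts of $G$ itself and does not exclude other auxiliary networks. Živný, Cohen and Jeavons [5] and Iwamasa [6] proved that certain functions have no representation by cuts when each variable is encoded by its own group of nodes. We assume no correspondence between the nodes of $\Gamma$ and the vertices of $G$, and no symmetry. Fiorini and Pashkovich [7] obtained exponential bounds for formulations by *uncapacitated* flows.

Lower bounds for general linear programs, such as [8], cannot give our result, since $v$ is the value of a linear program of polynomial size. Nor are large denominators the cause. The disjoint union $K_2+K_3$ has bounded fractionality [9], yet it falls under the negative part of Theorem 2.

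The theorems do not cover nonlinear reductions or adaptive sequences of cut computations, and we do not claim that the exponent $1/4$ is best possible. Theorem 1(ii) is proved in §§2 and 3, and the other statements in §4.

**2. Proof of the lower bound.** Suppose there is a sequence of $n$-models of accuracy $K$ whose numbers of nodes $N$ satisfy
$$\eta:=\big((\log N)^4/n\big)^{1/3}\to0.$$
Since $N\ge2$, this forces $n\to\infty$. It suffices to deduce that $\gamma(H)\le K$.

Fix any capacities $c_0$ on a complete graph with vertex set $D\supseteq T$. By linear programming duality there is a metric $d$ on $D$ (zero distances are allowed) such that
$$d\le1,\qquad d(s,t)=1\quad(st\in U),\qquad c_0\cdot d=v(c_0).$$
A *cut metric* equals 1 on the pairs separated by a given set and 0 on the other pairs. We shall find a nonnegative combination $\rho$ of cut metrics on $D$ with
$$\rho\le Kd,\qquad \rho(s,t)\ge1\quad(st\in U).\tag{1}$$
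Then $\bar v(c_0)\le c_0\cdot\rho\le Kv(c_0)$, as required. In §§2 and 3 the constants in $O(\cdot)$ depend only on $|D|$ and $K$.

The cuts will be supplied by the following statement, which is close to the classical theory of metric lattices [10].

**LEMMA.** *Let $\mathcal F$ be a finite distributive lattice. Let $g\colon\mathcal F\times\mathcal F\to\mathbf R_+$ be symmetric, zero on the diagonal, and submodular on the product lattice. Define $g^*(F,F')$ as the minimum of $\sum_i g(F_i,F_{i+1})$ over all sequences leading from $F$ to $F'$. Then $g^*$ is a nonnegative combination of cut metrics.*

*Proof.* The function $g^*$ is a metric. It is also submodular: bring two optimal sequences to the same length by repeating terms, and take their termwise meet and join.

If $F\le F'\le F''$, submodularity at $(F,F'')$ and $(F',F')$ and the triangle inequality give $g^*(F,F'')=g^*(F,F')+g^*(F',F'')$. Let $\nu(F)$ be the distance to $F$ from the least element. Then $g^*(F,F')=\nu(F')-\nu(F)$ whenever $F\le F'$.

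For arbitrary $F,F'$, submodularity at $(F,F')$ and $(F',F')$ gives
$$g^*(F,F')\ge\nu(F\vee F')-\nu(F\wedge F').$$
The triangle inequality bounds $g^*(F,F')$ from above by each of
$$\nu(F)+\nu(F')-2\nu(F\wedge F'),\qquad 2\nu(F\vee F')-\nu(F)-\nu(F').$$
The mean of the upper bounds is the lower bound, so all three coincide. Hence $\nu$ is modular and nondecreasing. By Birkhoff's representation of a distributive lattice, $\nu(F)=\sum_{J\le F}\lambda_J$, where $J$ runs over the join-irreducible elements and $\lambda_J\ge0$. Therefore $g^*$ is the sum of the cut metrics of the sets $\{F:F\ge J\}$ with coefficients $\lambda_J$. ∎

We now extract such a function $g$ from the models. For distinct nodes $p,q$ of $\Gamma$ and an edge $e$ of $G_n$, let $w(p,q,e)$ be the smaller of 1 and the total coefficient of $c(e)$ on the arcs from $p$ to $q$. If one of these arcs is infinite, put $w(p,q,e)=1$ for all $e$. Call a set $S$ of nodes *separating* if $s^0\in S$ and $t^0\notin S$, and put
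$$l_S(e)=\sum_{p\in S,\ q\notin S}w(p,q,e).$$
Every $x\in D^W$ is extended to $T$ by $x_s=s$.

**1)** (i) *For every separating $S$ and every $L\in\mathcal L(G_n,H)$ we have $\sum_{e\in L}l_S(e)\ge1$.*

(ii) *For every $x\in D^W$ there is a random separating set $S$ such that $\mathbf E\,l_S(uu')\le Kd(x_u,x_{u'})$ for all edges $uu'$ of $G_n$.*

*Proof.* If $c$ is the indicator of $L$, then every cut of $\Gamma$ has capacity at least $v(c)\ge1$. Truncating the coefficients at 1 preserves this bound, which proves (i).

The lengths $d_x(uu')=d(x_u,x_{u'})$ give each chain of $\mathcal L(G_n,H)$ length at least 1. Hence
$$\min_S c\cdot l_S\le\kappa(c)\le Kv(c)\le Kc\cdot d_x\qquad\text{for all }c\ge0.$$
By the separation theorem, $Kd_x$ dominates a convex combination of the vectors $l_S$. ∎

Choose $x$ uniformly in $D^W$, and then choose $S$ according to 1)(ii). Let $C_{pq}$ be the event that $p\in S$ and $q\notin S$. Put $h(p,q)=\mathbf P(C_{pq})+N^{-2}$ for $p\ne q$, and $h(p,p)=0$. Since $d\le1$ and $w\le1$,
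$$\sum_{p\ne q}w(p,q,e)h(p,q)\le K+1\qquad\text{for every }e.\tag{2}$$

For a finite set $Y$, let $\mathcal F(Y)$ consist of the upward closed families of subsets of $Y$ that contain $Y$ and do not contain $\emptyset$. This is a distributive lattice under intersection and union. Each $y\in Y$ determines the element $\hat y=\{Z\subseteq Y:y\in Z\}$. The *projection* of $\Psi\in\mathcal F(D^m)$ on a set $I$ of coordinates consists of the sets $A\subseteq D^I$ whose cylinders $\{y:y_I\in A\}$ belong to $\Psi$. Projections preserve intersections and unions.

Put $\mathcal F=\mathcal F(D)$ and $m=|\mathcal F|\ge4$. Let $\mathbf u=(u_1,\dots,u_m)$ be a uniformly random sequence of distinct vertices of $W$, independent of $(x,S)$. The size of $\Gamma$ enters through the next assertion, which is proved in §3.

**2)** *For every $\mathbf u$ one can assign to the nodes $p$ functions $f_p\colon D^m\to\mathbf R$, with $f_{s^0}\ge1$ and $f_{t^0}=0$, so that the following hold.*

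(i) *For all $p\ne q$ and $y\in D^m$,*
$$f_p(y)-f_q(y)\le\mathbf P(C_{pq}\mid x_{\mathbf u}=y)+2\eta h(p,q).$$

(ii) *Fix $p$, a set $I$ of one or two coordinates, and the vertices $\mathbf u_I$. The conditional probability that $f_p$ depends on a coordinate outside $I$ is $O(\eta)$.*

(iii) *Permuting $\mathbf u$ permutes the arguments of each $f_p$ in the same way.*

Take an independent $\theta$ uniform in $(0,1)$, and put $Z_p=\{y:f_p(y)>\theta\}$. For every $\Psi\in\mathcal F(D^m)$ the set
$$S(\Psi)=\{p:Z_p\in\Psi\}$$
is separating. A pair $(p,q)$ of distinct nodes is *$I$-local* if $f_p$ and $f_q$ depend only on $y_I$. In that case $Z_p,Z_q$ are cylinders over sets $A_p,A_q\subseteq D^I$. Averaging 2)(i) over the other coordinates gives, for such a pair,
$$\mathbf P_\theta(y_I\in A_p-A_q)\le\mathbf P(C_{pq}\mid x_{\mathbf u_I}=y_I)+2\eta h(p,q).\tag{3}$$

For $\Phi\in\mathcal F(D^2)$ define
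$$Q(\Phi)=\mathbf E_{\mathbf u,\theta}\sum_{(p,q)\ \{1,2\}\text{-local}}w(p,q,u_1u_2)\,\mathbf 1[A_p\in\Phi,\ A_q\notin\Phi].$$
This is a nonnegative combination of directed cut functions, so it is submodular. By 2)(iii), any other ordered pair of coordinates gives the same function $Q$. In particular, $Q$ is invariant under transposition of $D^2$. From (2), (3) and 1)(ii) we obtain
$$Q\big(\widehat{(a,b)}\big)\le Kd(a,b)+O(\eta)\qquad(a,b\in D).\tag{4}$$

Let $g_n(F,F')$ be the minimum of $Q(\Phi)$ over all $\Phi$ with first projection $F$ and second projection $F'$. Such a $\Phi$ exists: take the upward closure of $\{Z\times Z':Z\in F,\ Z'\in F'\}$.

**3)** *The functions $g_n$ are nonnegative, symmetric, submodular and uniformly bounded. Moreover, $g_n(\hat a,\hat b)\le Kd(a,b)+O(\eta)$ and $g_n(F,F)=O(\eta)$.*

*Proof.* The first three properties pass from $Q$ to $g_n$, since projections preserve the lattice operations. The bound on $g_n(\hat a,\hat b)$ follows from (4).

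If $A_p\in\Phi$ and $A_q\notin\Phi$, then $A_p-A_q\ne\emptyset$. Thus $Q(\Phi)\le\sum_{a,b}Q(\widehat{(a,b)})=O(1)$.

Finally, both projections of $\Phi=\{A:\{a:(a,a)\in A\}\in F\}$ equal $F$. For this $\Phi$, the set $A_p-A_q$ above must contain a diagonal point. Hence $Q(\Phi)\le\sum_aQ(\widehat{(a,a)})=O(\eta)$. ∎

**4)** *If $st\in U$ and $F_1,\dots,F_m\in\mathcal F$ satisfy $F_1=\hat s$ and $F_m=\hat t$, then*
$$\sum_{i<m}g_n(F_i,F_{i+1})\ge1-O(\eta).$$

*Proof.* Let $\Phi_i$ attain $g_n(F_i,F_{i+1})$. Let $\Psi\in\mathcal F(D^m)$ be the upward closure of the family of all cylinders
$$\{y:(y_i,y_{i+1})\in A\},\qquad 1\le i<m,\quad A\in\Phi_i.$$
We check that the projection of $\Psi$ on $\{j,j+1\}$ is exactly $\Phi_j$. Suppose the cylinder over $B$ in these coordinates contains the cylinder over some $A\in\Phi_i$. We must show that $B\in\Phi_j$.

a) If $i=j$, then $B\supseteq A$.

b) If $|i-j|\ge2$, then $B=D^2$, since $A\ne\emptyset$.

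c) If $j=i+1$, let $Z$ be the set of second coordinates of the points of $A$. Then $D\times Z\in\Phi_i$, so $Z\in F_j$, and therefore $Z\times D\in\Phi_j$. Also $B\supseteq Z\times D$. The case $j=i-1$ is symmetric.

Now apply 1)(i) to $S(\Psi)$ and the chain $s,u_1,\dots,u_m,t$, and take expectations over $\mathbf u$ and $\theta$. For an edge $e$ of this chain, let $I$ be the set of indices of its ends in $W$. We split the sum defining $l_{S(\Psi)}(e)$ into the $I$-local pairs and the rest.

A pair contributes only if $Z_p\not\subseteq Z_q$. For every fixed $\mathbf u$, summing 2)(i) over $y$ bounds the probability of this event by $|D|^m(1+2\eta)h(p,q)$. Condition on $\mathbf u_I$, which determines $e$. By 2)(ii) and (2), the pairs that are not $I$-local contribute $O(\eta)$ in expectation.

For $e=u_iu_{i+1}$, the local pairs contribute exactly $Q(\Phi_i)$ in expectation. For $e=su_1$, a local pair contributes only if $s\in A_p-A_q$, because the first projection of $\Psi$ is $\hat s$. By (2), (3) and 1)(ii), the expected total is at most $Kd(s,s)+O(\eta)=O(\eta)$. The edge $u_mt$ is treated in the same way. Hence $1\le\sum_iQ(\Phi_i)+O(\eta)$. ∎

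By 3), a subsequence of the $g_n$ converges to a function $g$ that satisfies the hypotheses of the lemma. Put $\rho(a,b)=g^*(\hat a,\hat b)$. This is a nonnegative combination of cut metrics on $D$, and $\rho\le Kd$. A sequence attaining $g^*(\hat s,\hat t)$ can be chosen with distinct terms and then padded by repetitions to exactly $m$ terms. So 4) gives $\rho(s,t)\ge1$ for $st\in U$. This proves (1), and with it Theorem 1(ii), once 2) is established.

**3. Construction of the functions $f_p$.** We begin with the conditional probabilities
$$z_p(y)=\mathbf P(p\in S\mid x_{\mathbf u}=y),\qquad \bar z_p=\mathbf P(p\in S).$$
We shall remove their weak dependences on coordinates. The corrections at different nodes must be coordinated, since the error allowed on an arc is only a small multiple of $h(p,q)$.

The function $\delta(p,q)=h(p,q)+h(q,p)$ is a metric on the nodes that does not depend on $\mathbf u$. Note also that
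$$\bar z_p-\bar z_q=h(p,q)-h(q,p).\tag{5}$$
The next assertion is a form of the construction of Thorup and Zwick [11].

**5)** *There are a number $k=O(\log N)$, $k\ge1$, and sets of nodes $B(p)$ of size $O(\log N)$ with the following property. For any $p,q$, some $r\in B(p)\cap B(q)$ satisfies $\delta(p,r)+\delta(r,q)\le k\delta(p,q)$.*

*Proof.* Give the nodes independent nonnegative integer levels, each at least $i$ with probability $2^{-i}$. For each $p$, list the nodes by increasing distance from $p$, breaking ties in a fixed way. Let $B(p)$ consist of the nodes whose level is at least that of every earlier node in this list.

Put $k_0=\lceil2\log_2N\rceil$. With probability at least $1/2$, all levels are below $k_0$. When the levels are revealed along a list, each member of $B(p)$ after the first raises the current maximum with conditional probability $1/2$. So the probability that all levels are below $k_0$ and $|B(p)|>8k_0$ is at most
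$$\mathbf P\big(\mathrm{Bin}(8k_0,\tfrac12)<k_0\big)\le e^{-9k_0/4}\le N^{-4}.$$
We can therefore fix levels below $k_0$ such that $|B(p)|\le8k_0$ for all $p$.

Let $\Delta=\delta(p,q)$ and $r_0=p$. Suppose $r_i$ has level at least $i$ and belongs to one of the two sets, say $B(p)$, with $\delta(p,r_i)\le i\Delta$. If $r_i\notin B(q)$, let $r_{i+1}$ be the first node in the list of $q$ with a higher level than $r_i$. It precedes $r_i$ and belongs to $B(q)$, and $\delta(q,r_{i+1})\le(i+1)\Delta$. Continue with the roles of $p$ and $q$ exchanged. The process stops at some $i<k_0$ with $r_i\in B(p)\cap B(q)$ and distance sum at most $(2i+1)\Delta$. Take $k=2k_0$. ∎

We use the standard Hoeffding (Efron–Stein) decomposition of a function $z$ on $D^m$. If $M_i$ denotes averaging over coordinate $i$, then
$$z=\sum_{J\subseteq\{1,\dots,m\}}z^J,\qquad z^J=\prod_{i\in J}(1-M_i)\prod_{i\notin J}M_i\,z.$$
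The function $z^J$ depends only on $y_J$, and $z^\emptyset$ is the mean. In the maximum norm, $\|z^J\|\le2^m\|z\|$. If $z$ depends only on $y_I$, then $z^J=0$ for $J\not\subseteq I$.

The following entropy argument is of the kind used in [8].

**6)** *Fix nodes $p,r$, a set $I$ of one or two coordinates, the vertices $\mathbf u_I$, and a set $J\not\subseteq I$. Then, with expectation over the rest of $\mathbf u$,*
$$\mathbf E\|z_p^J-z_r^J\|^2=O\big(\delta(p,r)^2(\log N)/n\big).$$

*Proof.* Let $C$ be an event determined by $(x,S)$, of probability $\pi>0$, and put $z_C(y)=\mathbf P(C\mid x_{\mathbf u}=y)$. Write $\operatorname{Ent}$ for Shannon entropy under the law conditioned on $C$. Every value of $x$ has conditional probability at most $|D|^{-n}/\pi$, so
$$\operatorname{Ent}(x)\ge n\ln|D|-\ln(1/\pi).$$
For $R\subseteq W$ disjoint from $\mathbf u_I$, put $\Delta(R)=|R|\ln|D|-\operatorname{Ent}(x_R\mid x_{\mathbf u_I})$. By subadditivity of entropy, the sum of $\Delta(R)$ over any family of disjoint sets $R$ is at most $\ln(1/\pi)$. Take a uniformly random family of $\lfloor(n-2)/m\rfloor$ disjoint sets of size $m-|I|$. Each of them is distributed as $R=\{u_i:i\notin I\}$, and so
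$$\mathbf E\,\Delta(R)=O(\ln(1/\pi)/n).$$

Let $\tilde z_C$ be the average of $z_C$ over the coordinates outside $I$. Then $\Delta(R)$ is the relative entropy of the distribution $z_C/(\pi|D|^m)$ with respect to $\tilde z_C/(\pi|D|^m)$. Pinsker's inequality gives
$$\|z_C-\tilde z_C\|\le\pi|D|^m\sqrt{2\Delta(R)}.$$
Since $\tilde z_C^J=0$, we obtain
$$\mathbf E\|z_C^J\|^2=O\big(\pi^2\ln(1/\pi)/n\big)=O\big((\pi+N^{-2})^2(\log N)/n\big).$$
For the last step, use $\ln(1/\pi)\le4\ln N$ if $\pi\ge N^{-4}$, and $\pi^2\ln(1/\pi)\le\pi$ otherwise. The final bound is trivial for $\pi=0$. It remains to apply it to the two terms of $z_p-z_r=z_{C_{pr}}-z_{C_{rp}}$. ∎

*Proof of 2).* Add both poles to every $B(p)$, and put $\varepsilon=\eta/(2^mk)$. For $J\ne\emptyset$, let $\Omega_J$ consist of the poles and of all nodes $p$ such that
$$\|z_p^J-z_r^J\|\le\varepsilon\delta(p,r)\qquad\text{for all }r\in B(p).$$
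For $p,q\in\Omega_J$ we have $\|z_p^J-z_q^J\|\le\varepsilon k\delta(p,q)$. If neither node is a pole, this follows from 5). If just one is a pole, it follows from the definition of $\Omega_J$. At both poles $z^J=0$.

Extend from $\Omega_J$ to all nodes by McShane's formula [12]:
$$\psi_p^J(y)=\min_{r\in\Omega_J}\big(z_r^J(y)+\varepsilon k\delta(p,r)\big).$$
Then $\psi_p^J$ depends only on $y_J$ and equals $z_p^J$ for $p\in\Omega_J$. Also $\|\psi_p^J-\psi_q^J\|\le\varepsilon k\delta(p,q)$ for all $p,q$. Define
$$f_p=z_p-\sum_{J\ne\emptyset}\psi_p^J+\eta\bar z_p=(1+\eta)\bar z_p+\sum_{J\ne\emptyset}(z_p^J-\psi_p^J).$$
We have $f_{s^0}=1+\eta$ and $f_{t^0}=0$. The construction treats all coordinates alike, so (iii) holds. By (5),
$$f_p-f_q\le z_p-z_q+\eta\delta(p,q)+\eta\big(h(p,q)-h(q,p)\big)=z_p-z_q+2\eta h(p,q),$$
which gives (i). The term $\eta\bar z_p$ cancels the error proportional to $h(q,p)$, which (2) would not control in a directed network.

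Finally, $f_p$ depends only on $y_I$ whenever $p\in\Omega_J$ for every $J\not\subseteq I$. By 6), Markov's inequality and a union bound, this fails with probability
$$O\Big(\frac{|B(p)|\log N}{\varepsilon^2n}\Big)=O\Big(\frac{(\log N)^4}{\eta^2n}\Big)=O(\eta).$$
This proves (ii). ∎

**4. Small models and estimates of $\gamma(H)$.** For $\emptyset\ne Z\subsetneq T$ put $c_Z=\min\{c(\partial X):X\cap T=Z\}$. Then $\bar v(c)$ is the minimum of $\sum_Z\lambda_Zc_Z$ over the polyhedron of nonnegative weights $\lambda$ that separate each $st\in U$ with total weight at least 1. This polyhedron depends only on $H$, and the minimum is attained at one of its finitely many vertices.

For each vertex $\lambda$ and each $Z$, take a copy of $G_n$ with capacities $\lambda_Zc$, replacing each edge by two opposite arcs. Contract $Z$ to a source and $T-Z$ to a sink. Join the copies belonging to the same $\lambda$ in parallel, and join the resulting networks in series. The minimal cut has capacity $\bar v(c)$, and there are $O(n)$ nodes. This proves Theorem 1(i).

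Theorem 2 now follows from assertions 7) and 8) below. They restate the classical characterization with an explicit gap. By duality, $\bar v(c)$ is the greatest total of demands $\varphi\colon U\to\mathbf R_+$ satisfying the *cut condition*: the demand separated by any $X$ is at most $c(\partial X)$. Put $\varphi(s)=\sum_t\varphi(st)$. The cut condition is preserved if each terminal $s$ is moved to a new leaf, attached to its old position by an edge of capacity $\varphi(s)$. Indeed, moving a leaf to the side of its neighbour lowers the capacity of a cut by $\varphi(s)$, and lowers the separated demand by at most $\varphi(s)$.

**7)** *If no vertex lies in three anticliques, then $\gamma(H)=1$.*

*Proof.* We use the locking theorem of Karzanov and Lomonosov [2] (see also [13]). Sets $A,B\subseteq T$ *cross* if $A\cap B$, $A-B$, $B-A$ and $T-(A\cup B)$ are all nonempty. The theorem concerns any family of nonempty proper subsets of $T$ with no three pairwise crossing members. It states that every network has a multiflow, with all terminal pairs allowed, that carries $c_A$ between $A$ and $T-A$ for every member $A$ simultaneously.

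No three anticliques $A,B,C$ intersect pairwise. Otherwise, choose a vertex in each pairwise intersection. These vertices are independent, and an anticlique containing them would belong to each of $\{A,B\}$, $\{A,C\}$ and $\{B,C\}$, which is impossible. So the theorem applies to the anticliques.

Take optimal demands $\varphi$ and move the terminals to leaves as above. The cut condition gives $c_A=\sum_{s\in A}\varphi(s)$ for each anticlique $A$. In a locking multiflow, the chains from $A$ to $T-A$ therefore saturate all leaf edges at $A$. Hence no chain of positive weight has both ends in one anticlique, so every such chain joins the ends of an edge of $H$. The total value is $\frac12\sum_s\varphi(s)=\bar v(c)$. Deleting the leaf edges gives $v(c)\ge\bar v(c)$. ∎

**8)** *If some vertex $s$ lies in three anticliques, then $\gamma(H)\ge8/7$.*

*Proof.* Let $t$ be a neighbour of $s$. Deleting $s$ and its neighbours leaves a graph with at least three anticliques. It must contain an induced triangle, an induced pair of disjoint edges, or an induced path on four vertices. Indeed, a graph with none of these has at most one nontrivial component, which is complete bipartite, and so has at most two anticliques.

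We use two standard examples in which the cut condition is insufficient. Terminals not mentioned are isolated in $G$.

a) Suppose $r_1,r_2,r_3$ form a triangle. Take $K_{2,3}$ with unit capacities and parts $\{a_1,a_2\}$, $\{b_1,b_2,b_3\}$. Attach $s,t$ to $a_1,a_2$ with capacity 1, and each $r_i$ to $b_i$ with capacity 2. Put unit demands on $st$ and on the triangle.

It suffices to check the cut condition with the leaves contracted. A cut separating $a_1,a_2$ has three edges and demand at most 3. Any other nontrivial cut has at least two edges and demand at most 2. Thus $\bar v\ge4$.

Give the edge at $s$ length 0, the edge at $t$ length $1/2$, and all other edges length $1/4$.

b) Suppose $r_1,\dots,r_4$ induce the edges $r_1r_2$, $r_3r_4$ and possibly $r_2r_3$. Take $K_{3,3}$ with unit capacities and parts $\{a_1,a_2,a_3\}$, $\{b_1,b_2,b_3\}$, and delete $a_3b_3$. Attach $s,t,r_1,r_2$ to $a_1,a_2,b_1,b_2$ with capacity 1, and $r_3,r_4$ to $b_3,a_3$ with capacity 2, in the order listed. Put demand 1 on $st$ and $r_1r_2$, and demand 2 on $r_3r_4$.

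Contract the leaves. Suppose $X$ contains $a_3$ but not $b_3$, together with $i$ of $a_1,a_2$ and $j$ of $b_1,b_2$. Its cut has capacity $2+3i+j-2ij$. For $0\le i,j\le2$ this is at least the demand $2+\mathbf 1[i=1]+\mathbf 1[j=1]$. A nontrivial cut not separating $a_3,b_3$ has at least two edges and demand at most 2. Again $\bar v\ge4$.

Give the edges at $s$ and $r_4$ length 0, the edge at $t$ length $1/2$, and all other edges length $1/4$.

In both cases the pair $st$, all pairs $tr_i$, and all adjacent pairs $r_ir_j$ are at distance at least 1. The sum of capacity times length is $7/2$. Hence $v\le7/2$ and $\bar v/v\ge8/7$. ∎

For $H=K_2+K_3$, example a) gives more. Length $1/2$ on the edges of $K_{2,3}$ and 0 on the leaf edges shows that $v\le3$, so the lower bound holds for every $K<4/3$.

For the corollary we use the familiar expander example (compare [14]). Take a cubic expander on $\tau$ vertices with unit capacities. Let $T=V$, and let $U$ consist of the pairs at distance at least $\frac12\log_2\tau$. For large $\tau$, each vertex is paired with all but $O(\sqrt\tau)$ others, and $v=O(\tau/\log\tau)$. By expansion, every feasible $\lambda$ in the definition of $\bar v$ satisfies
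$$|U|\le\sum_X\lambda_X|X|\,|V-X|\le O(\tau)\sum_X\lambda_X|\partial X|.$$
Thus $\bar v=\Omega(\tau)$ and $\gamma(H)=\Omega(\log\tau)$. Choose $\tau=2^{O(K)}$ so that $\gamma(H)>K$, and apply Theorem 1(ii).
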